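# On Ray Bending and the Limit of Resolution in Inverse Interferometry of Smooth, Weakly Refracting Flows

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the recovery of an axisymmetric flow field from one interferogram when the bending of the light is retained. The setting is geometrical optics, with a smooth, compactly supported disturbance having small amplitude $\varepsilon$ and $k\ge2$ bounded derivatives. With straight rays the problem is an Abel inversion, and a data error $\delta$ permits the $L^2$ accuracy $\delta^{2k/(2k+1)}$. We show that with bent rays the best worst-case accuracy lies between constant multiples of $\delta^{2k/(2k+1)}+(\varepsilon/\log^\gamma(1/\delta))^k$ and $\delta^{2k/(2k+1)}+\varepsilon^k$, for any $\gamma>1$, and we give an iteration which attains the upper bound. Thus refraction, however weak, makes the problem severely ill-posed. No finite number of views restores Hölder stability. For $k\ge12$, tilting the beam continuously through a large enough multiple of $\varepsilon$ gives uniqueness and Lipschitz stability with the loss of half a derivative, and this order of tilt is necessary for stability. The accuracy bounds and the tilt theorem also hold without axial symmetry, with one view for each azimuth. Exact uniqueness from a single view is left open.

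## 1 Introduction and Motivation

In this paper we ask how much of a flow field an interferogram can determine. Fitzpatrick and Keeling [3], as is customary, replace the light rays by straight lines. For an axisymmetric flow this gives Abel's equation in each cross section, and the ill-posedness to be regularized is the loss of half a derivative. The true rays are bent by the gradients being measured, and an axial gradient pushes them out of their cross sections. We show that this effect changes the type of the inverse problem. We find the resolution that remains, up to a logarithm, and the order of the smallest tilt of the beam that restores stability.

### 1.1 The Basic Problem

Write $p=(x,y,z)=(x,p')$ and $r=|p'|$, so that the axis of the flow is the $x$-axis. For an integer $k\ge2$, let

$$\mathcal S_k=\{f\in C^\infty(\mathbb R^3):\ f=0\text{ for }|p|\ge1,\ \ |\partial^\beta f|\le1\text{ for }|\beta|\le k\},$$

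and let $\mathcal A_k$ consist of the axisymmetric members of $\mathcal S_k$. The refractive index, relative to the free stream, is given by $n^2=1+2\varepsilon f$. It determines the density of the gas. Throughout, $0<\varepsilon\le\varepsilon_0(k)$, with $\varepsilon_0$ small.

A plane wave with unit direction $\omega$ has one ray for each $Y\in\omega^\perp$, namely the solution of

$$\ddot p=\varepsilon\nabla f(p),\qquad p(t)=Y+t\omega\quad\text{for }t\le-1.\tag{1.1}$$

Its optical path length is $S_\omega(p(t))=t+2\varepsilon\int_{-\infty}^t f(p(\tau))\,d\tau$. The rays do not cross before reaching the detector plane $\omega\cdot p=2$ (Lemma 2.1). The method of characteristics therefore gives

$$\nabla S_\omega(p(t))=\dot p(t),\qquad|\nabla S_\omega|^2=1+2\varepsilon f.\tag{1.2}$$

The normalized fringe shift and its straight-ray approximation are

$$\Phi_\varepsilon f(\omega,Y)=\frac{S_\omega(Y+2\omega)-2}{\varepsilon},\qquad\Phi_0f(\omega,Y)=\int f(Y+t\omega)\,dt.$$

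The problem is to recover $f$ from the nonlinear data $\Phi_\varepsilon f$.

### 1.2 Views Perpendicular to the Axis

In the usual experiment the beam is perpendicular to the axis. We then use the coordinates

$$\omega=(0,-\sin\theta,\cos\theta),\qquad Y=(x,\,y\cos\theta,\,y\sin\theta),$$

and measure data in the norm $\|g\|^2=\frac1{2\pi}\iiint|g|^2\,dx\,dy\,d\theta$. For functions of $p$, the symbol $\|\cdot\|$ is the norm of $L^2(\mathbb R^3)$.

If $f\in\mathcal A_k$, the data do not depend on $\theta$. They form a *single interferogram*, and

$$\Phi_0f(x,y)=2\int_{|y|}^1\frac{f(x,r)\,r\,dr}{\sqrt{r^2-y^2}}$$

is, up to a constant, the operator of [3]. For general $f\in\mathcal S_k$ we have parallel-beam tomography about one axis, and $\Phi_0$ is the Radon transform in each cross section.

### 1.3 Earlier Work

Hölder stability for the Abel equation is well understood; see [21] for the bounded variation setting. For a medium independent of $x$, the rays stay in their cross sections and can be handled exactly [20]. Iterative corrections for refraction go back to Cha and Vest [2], and [22] is a recent computational treatment of a single refracted view.

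The classical stability theory for bent rays covers the plane [9], and higher dimensions when all boundary travel times are known [10]. Local results in three dimensions appear in [18]. These three-dimensional theorems use a four-parameter family of rays, which contains rays perpendicular to every covector. Our family has three parameters, or two modulo symmetry. A three-parameter problem is treated in [6] under a truncation of the model. The linearization principle of [17] allows a loss of derivatives, but it compares an unknown medium with one reference medium, and here the relevant linear estimate does not survive a perturbation of that medium.

For linear transforms, it is known that a singularity is unstable to recover when no ray is tangent to it [14], and that the instability can be exponential [7]; see also [8]. For straight rays, a great circle of directions just satisfies Orlov's completeness condition [12]. Diffraction is known to open a gap about the axis in this geometry [19]. We find that refraction alone also opens one, and we prove its consequences for the full nonlinear problem. To our knowledge, neither the resulting resolution law nor the threshold of Section 4 has been obtained before.

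### 1.4 Problems of Resolution

The information in one interferogram is measured by

$$E_k(\varepsilon,\delta)=\sup\{\|f_1-f_2\|:\ f_1,f_2\in\mathcal A_k,\ \|\Phi_\varepsilon f_1-\Phi_\varepsilon f_2\|\le\delta\}.$$

At data error $\delta$, the least worst-case error of any reconstruction method lies between $\frac12E_k(\varepsilon,\delta)$ and $E_k(\varepsilon,2\delta)$. Our main result, Theorem 3.1, is that for $\gamma>1$ and $0<\delta\le\frac12$,

$$c\left[\delta^{\frac{2k}{2k+1}}+\Big(\frac{\varepsilon}{\log^\gamma(1/\delta)}\Big)^k\right]\le E_k(\varepsilon,\delta)\le C\left[\delta^{\frac{2k}{2k+1}}+\varepsilon^k\right].\tag{1.3}$$

The two sides agree up to a power of $\log(1/\varepsilon)$ whenever $\delta$ is at least a fixed power of $\varepsilon$. The first term is the Abel rate. The second corresponds to an axial resolution of about $\varepsilon$, the distance by which a ray is displaced. For fixed $\varepsilon$, the error can decrease only logarithmically as $\delta\to0$.

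Section 2 proves the upper bound by a convergent reconstruction. Section 3 proves the lower bound and shows that the instability is typical. Section 4 treats tilted beams. Unless stated otherwise, constants $c,C$ depend only on $k$ and $\gamma$.

## 2 Reconstruction with Bent Rays

### 2.1 The Difference of Two Interferograms

We begin with the classical device of subtracting two eikonal equations. Let $\Sigma=\{(p,\omega):|\omega|=1,\ |\omega\cdot p|\le2\}$.

**Lemma 2.1** For $f\in\mathcal S_k$, the function $S_\omega(p)$ is well defined and smooth near $\Sigma$, and $\nabla S_\omega-\omega=O(\varepsilon)$ in $C^{k-1}(\Sigma)$. Also, $\Phi_\varepsilon f=0$ for $|Y|\ge1$.

Given $f_1,f_2\in\mathcal S_k$, put $h=f_1-f_2$. There are diffeomorphisms $\Psi_\omega$ of the slab $|\omega\cdot p|\le2$ and weights $W_\omega$ such that

$$(\Phi_\varepsilon f_1-\Phi_\varepsilon f_2)(\omega,Y)=\int_{-2}^2(hW_\omega)\big(\Psi_\omega(Y+t\omega)\big)\,dt,\tag{2.1}$$

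$$\|\Psi-\mathrm{id}\|_{C^{k-1}(\Sigma)}+\|W-1\|_{C^{k-1}(\Sigma)}\le C\varepsilon.\tag{2.2}$$

*Proof.* The deviation $u=p(t)-Y-t\omega$ satisfies

$$u(t)=\varepsilon\int_{-1}^t(t-\tau)\nabla f\big(Y+\tau\omega+u(\tau)\big)\,d\tau,$$

and it vanishes for $|Y|\ge1$. Differentiation and Gronwall's inequality show that $u$ and $\dot u$ are $O(\varepsilon)$ in $C^{k-1}$, jointly in $(Y,t,\omega)$, for $|t|\le3$. Hence $Y+t\omega\mapsto p(t)$ is a diffeomorphism close to the identity whose image contains $|\omega\cdot p|\le\frac52$. The first assertions follow from (1.2).

Let $S_1,S_2$ be the path lengths for $f_1,f_2$, and set $V=\frac12\nabla(S_1+S_2)$ and $W=1/(V\cdot\omega)$. By (1.2),

$$WV\cdot\nabla(S_1-S_2)=\varepsilon hW.$$

The integral curves of $WV$ are parametrized by $t=\omega\cdot p$. Let $t\mapsto\Psi_\omega(Y+t\omega)$ be the one ending at $Y+2\omega$. Since $S_1=S_2$ at $t=-2$, integration gives (2.1). Since $WV-\omega=O(\varepsilon)$ in $C^{k-1}(\Sigma)$, Gronwall's inequality gives (2.2). ∎

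We also record the error of the straight-ray model. The function $\phi=(S_\omega-\omega\cdot p)/\varepsilon$ satisfies $\omega\cdot\nabla\phi=f-\frac\varepsilon2|\nabla\phi|^2$, and $\nabla\phi=\dot u/\varepsilon$ along each ray. Therefore

$$\Phi_\varepsilon f=\Phi_0f-\frac\varepsilon2\int_{-2}^2|\nabla\phi(Y+t\omega)|^2\,dt,\qquad|\nabla\phi|\le C\|\nabla f\|_\infty.\tag{2.3}$$

For fixed $f\ne0$, this modeling error has exact order $\varepsilon$, however smooth $f$ may be.

### 2.2 Convergence of a Corrected Inversion

In this subsection the views are those of Section 1.2. Let $|D_y|$ be the Fourier multiplier given by the modulus of the frequency dual to $y$. By the Fourier slice theorem and Plancherel's formula,

$$U=2^{-1/2}|D_y|^{1/2}\Phi_0$$

extends to an isometry from $L^2(\mathbb R^3)$ into the data space. The next lemma shows that the refraction term gains the same half derivative as $\Phi_0$. Its first step is a dual form of velocity averaging [5].

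**Lemma 2.2** For $f_1,f_2\in\mathcal S_k$ and $h=f_1-f_2$,

$$\big\||D_y|^{1/2}(\Phi_\varepsilon f_1-\Phi_\varepsilon f_2-\Phi_0h)\big\|\le C\varepsilon\|h\|_{H^1}.$$

*Proof.* By (2.1), the expression in parentheses is the straight line integral of

$$H(p,\theta)=(hW_\omega)(\Psi_\omega(p))-h(p),$$

a smooth function supported in $|p|\le\frac32$. Expand $H=\sum_jH_j(p)e^{ij\theta}$. The line integral is $\sum_je^{ij\theta}\Phi_0H_j$, so the quantity to be estimated is at most

$$\sqrt2\sum_j\|H_j\|\le C\Big(\sum_j(1+j^2)\|H_j\|^2\Big)^{1/2}\le C\sup_\theta\big(\|H(\cdot,\theta)\|+\|\partial_\theta H(\cdot,\theta)\|\big).$$

The maps $\mathrm{id}+\tau(\Psi_\omega-\mathrm{id})$, $0\le\tau\le1$, are injective with Jacobian at least $\frac12$. Thus (2.2) gives $\|h\circ\Psi_\omega-h\|\le C\varepsilon\|\nabla h\|$, and so $\|H(\cdot,\theta)\|\le C\varepsilon\|h\|_{H^1}$.

The derivative in $\theta$ is taken at fixed $p$. By (2.2) again,

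$$|\partial_\theta H|\le C\varepsilon\,(|h|+|\nabla h|)\circ\Psi_\omega,$$

which completes the proof. ∎

For $\Lambda>0$, define the filtered backprojection

$$B_\Lambda=2^{-1/2}U^*|D_y|^{1/2}\mathbf 1_{\{|D_y|\le\Lambda\}}.$$

On axisymmetric data it is a band-limited Abel inversion. We have $\|B_\Lambda\|\le\Lambda^{1/2}$. Moreover, $B_\Lambda\Phi_0$ is the projection $P_\Lambda$ onto frequencies of modulus at most $\Lambda$ in the variable $p'$.

**Theorem 2.1** Let $k\ge2$, let $\mathcal K$ be $\mathcal S_k$ or $\mathcal A_k$, and let $0\le\delta\le1$.

(a) If $f_1,f_2\in\mathcal K$ and $\|\Phi_\varepsilon f_1-\Phi_\varepsilon f_2\|\le\delta$, then

$$\|f_1-f_2\|\le C\big(\delta^{2k/(2k+1)}+\varepsilon^k\big).$$

(b) Suppose $f\in\mathcal K$ and $\|g-\Phi_\varepsilon f\|\le\delta$, with $\delta>0$. Put $\Lambda=\delta^{-2/(2k+1)}$, and let $\Pi$ be the $L^2$ projection onto the closure of $\mathcal K$. Set $f^0=0$, and let $f^{j+1}$ be any element of $\mathcal K$ within distance $\varepsilon^k$ of

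$$\Pi\big[f^j+B_\Lambda(g-\Phi_\varepsilon f^j)\big].$$

Then $\|f^j-f\|\le C\big(2^{-j}+\delta^{2k/(2k+1)}+\varepsilon^k\big)$.

*Proof.* Let $h=f_1-f_2$. Since $\|h\|_{H^k}\le C$, we have

$$\|h-P_\Lambda h\|\le C\Lambda^{-k},\qquad\|h\|_{H^1}\le C\|h\|^{1-1/k}.$$

Lemma 2.2 and Young's inequality now give

$$\begin{aligned}\|h-B_\Lambda(\Phi_\varepsilon f_1-\Phi_\varepsilon f_2)\|&\le C\Lambda^{-k}+C\varepsilon\|h\|^{1-1/k}\\&\le\tfrac12\|h\|+C(\Lambda^{-k}+\varepsilon^k).\end{aligned}\tag{2.4}$$

Hence $\|h\|\le2\Lambda^{1/2}\delta+C(\Lambda^{-k}+\varepsilon^k)$. Part (a) follows with $\Lambda=\delta^{-2/(2k+1)}$, or with $\Lambda\to\infty$ if $\delta=0$.

Since $\mathcal K$ is convex, $\Pi$ is nonexpansive, and it fixes $f$. Applying (2.4) to $f^j$ and $f$ yields

$$\|f^{j+1}-f\|\le\tfrac12\|f^j-f\|+\Lambda^{1/2}\delta+C(\Lambda^{-k}+\varepsilon^k),$$

which proves (b). ∎

The iteration is a filtered and constrained refraction correction of the kind proposed in [2]. One might expect that a better argument would remove the term $\varepsilon^k$. The next section shows that it cannot be removed.

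## 3 The Loss of Axial Resolution

### 3.1 A Simple Example

Let $\zeta\ge0$ be smooth and radial, equal to 1 for $|p|\le\frac12$, and supported in the unit ball. Put

$$f_0=c_*\,x\,\zeta(p),\tag{3.1}$$

with $c_*>0$ so small that $2f_0\in\mathcal A_k$. We may assume $c_*\le1$. Set $c_0=c_*/10$, and consider a ray with $|\omega_1|\le c_0\varepsilon$ arriving at a point of $B(0,4R)$, where $5R\le\frac18$. By (1.1) and (1.2),

$$\partial_xS_\omega=\omega_1+\varepsilon c_*\int(\zeta+x\,\partial_x\zeta)\,dt,$$

the integral being taken over the part of the ray already traveled in the unit ball. On that part $|x|\le4R+C\varepsilon$, and the ray has spent a time of at least $\frac14$ where $\zeta=1$. Thus, for a small fixed $R$ and all small $\varepsilon$,

$$c_0\varepsilon\le\partial_xS_\omega\le C\varepsilon\quad\text{on }B(0,4R),\qquad|\omega_1|\le c_0\varepsilon.\tag{3.2}$$

Every ray through this ball therefore crosses the planes $x=\text{const}$ transversally. It meets about $\varepsilon\lambda$ periods of a ripple $\cos\lambda x$, so the integral of the ripple nearly cancels when $\varepsilon\lambda$ is large.

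This observation alone does not prove (1.3). The ripple also deflects the rays, and the nonlinear terms do not cancel. We shall instead compare two ripples of opposite sign and prove that their nonlinear effects agree to all orders.

### 3.2 An Averaging Lemma

Averaging with an exponentially small remainder is due to Neishtadt [11], and its Gevrey version is due to Ramis and Schäfke [15]. We need a version in which the change of variables is trivial away from the ripple. We give a proof, using an iteration of the type found in [1].

For a smooth function $u(Z,\vartheta)$ on $\mathbb R^8\times(\mathbb R/2\pi\mathbb Z)$, put

$$|u|_{\rho,M}=\sum_{|\beta|\le M}\frac{\rho^{|\beta|}}{\beta!}\sup|\partial_Z^\beta u|.$$

For vector functions take the maximum over components. Termwise comparison of Taylor series gives

$$\begin{gathered}|uv|_{\rho,M}\le|u|_{\rho,M}|v|_{\rho,M},\qquad|\partial_{Z_i}u|_{\rho-\sigma,M-1}\le\sigma^{-1}|u|_{\rho,M},\\|u(Z+v,\vartheta)|_{\rho,M}\le|u|_{\rho+|v|_{\rho,M},\,M}.\end{gathered}\tag{3.3}$$

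**Lemma 3.1** Given $K,T,r_0>0$, there is a constant $C_1$ with the following property. Let $m\ge1$, $0<\rho\le1$, and $\mu>0$ satisfy $q:=C_1m\mu/\rho\le\frac12$. Let $G(Z,\vartheta)$ be a smooth vector field which is $K$-Lipschitz in $Z$, satisfies $|G|_{\rho,m+2}\le K$, and is independent of $\vartheta$ for $Z$ in an open set $\mathcal O$. For each phase $\varphi$, let

$$Z_\varphi'(\tau)=\mu G(Z_\varphi(\tau),\tau+\varphi),\qquad Z_\varphi(0)=Z^0\in\mathcal O.$$

Suppose $|\tau_1|\le T/\mu$, and suppose that for one phase the point $Z_\varphi(\tau_1)$ has distance at least $r_0$ from the complement of $\mathcal O$. Then

$$|Z_\varphi(\tau_1)-Z_{\varphi'}(\tau_1)|\le C_1q^m\qquad\text{for all }\varphi,\varphi'.$$

*Proof.* Write $\langle\cdot\rangle$ for the mean in $\vartheta$. Let $Iu$ be the primitive of $u-\langle u\rangle$ with mean zero. The operator $I$ is convolution with a sawtooth of $L^1$ norm $\pi/2$, so it has norm at most 2 in all the norms above. For a vector function $w$ with mean zero, put

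$$G_w=G(Z+\mu w,\vartheta),\qquad\Gamma(w)=G_w-\mu(D_Zw)\langle G_w\rangle.$$

Note that $\langle\Gamma(w)\rangle=\langle G_w\rangle$. Define $w_0=0$ and $w_{j+1}=I\Gamma(w_j)$. By induction, every $w_j$ vanishes for $Z\in\mathcal O$.

Set $\sigma=\rho/(4m+4)$, and abbreviate $|\cdot|_j=|\cdot|_{\rho/2-j\sigma,\,m+1-j}$. For large $C_1$ we have $4K\mu\le\rho/4$. If $|w|_j,|\tilde w|_j\le4K$, then (3.3) gives

$$|G_w|_j\le K,\qquad|G_w-G_{\tilde w}|_j\le CK\mu\rho^{-1}|w-\tilde w|_j.$$

Using the derivative estimate in (3.3) once more, we obtain, for $j\le m$,

$$|\Gamma(w)-\Gamma(\tilde w)|_{j+1}\le\tfrac12q_0|w-\tilde w|_j,\qquad q_0=C(K)\,m\mu/\rho.$$

By increasing $C_1$, we can make $q_0\le q$ and make $q_0$ as small as we please. Since $|w_1|_0\le2K$, induction gives $|w_{j+1}-w_j|_j\le2Kq_0^j$ and $|w_{j+1}|_j\le4K$.

Take $w=w_m$ and $\bar G=\langle G_w\rangle$. The residual

$$\partial_\vartheta w+\bar G+\mu(D_Zw)\bar G-G_w$$

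is the oscillating part of $\Gamma(w_{m-1})-\Gamma(w_m)$. Its components are therefore at most $2Kq_0^m$.

Let $\bar Z'=\mu\bar G(\bar Z)$ with $\bar Z(0)=Z^0$. The curve $\bar Z(\tau)+\mu w(\bar Z(\tau),\tau+\varphi)$ starts at $Z^0$ and solves the equation for $Z_\varphi$ with defect $O(\mu q_0^m)$. By Gronwall's inequality,

$$\big|Z_\varphi(\tau_1)-\bar Z(\tau_1)-\mu w(\bar Z(\tau_1),\tau_1+\varphi)\big|\le C(K,T)\,q_0^m\tag{3.4}$$

for every $\varphi$. For large $C_1$, this and the hypothesis on one phase force $\bar Z(\tau_1)\in\mathcal O$. The term containing $w$ in (3.4) then vanishes. Since $\bar Z$ does not depend on $\varphi$, the result follows. ∎

### 3.3 Nearly Indistinguishable Media

Recall that a function is of Gevrey class $\gamma$ on a set if $|\partial^\beta u|\le C^{|\beta|+1}\beta!^\gamma$ there for some $C$. Cutoff functions of this class exist for every $\gamma>1$.

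**Proposition 3.1** Let $2f_0\in\mathcal S_k$, and let $B(p_0,5R)$ lie in the unit ball. Let $\Omega$ be a set of directions for which the path lengths of $f_0$ satisfy

$$0<v_0\varepsilon\le|\partial_xS_\omega|\le v_1\varepsilon\quad\text{on }B(p_0,4R),\qquad\omega\in\Omega.$$

Let $a\ne0$ be smooth, radial about $p_0$, and supported in $B(p_0,R/4)$. Take $a$ so small that

$$f_\pm=f_0\pm\lambda^{-l}a(p)\cos\lambda x$$

belong to $\mathcal S_k$ for all $\lambda\ge1$ and $l\ge k$. Then for each $m\ge1$ and all $\varepsilon\lambda\ge C$,

$$\sup_{\omega\in\Omega,\,Y}|\Phi_\varepsilon f_+-\Phi_\varepsilon f_-|\le C\varepsilon^{-1}(\varepsilon\lambda)^{-m}.\tag{3.5}$$

If $a$ and $f_0$ are of Gevrey class $\gamma>1$ on $B(p_0,5R)$, the right side may be replaced by

$$C\varepsilon^{-1}\exp\big(-c(\varepsilon\lambda)^{1/\gamma}\big).\tag{3.6}$$

The constants depend on $f_0,a,R,v_0,v_1$ and on $m$ or $\gamma$, but not on $\varepsilon,\lambda,l$.

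*Proof.* Fix $\omega\in\Omega$ and $Y$, and consider the corresponding rays of $f_0$, $f_+$ and $f_-$. If the ray of $f_0$ never reaches the sphere $|p-p_0|=R/2$, the three rays and their path lengths coincide. Otherwise they coincide until the first time $t_0$ at which it does.

The ripple exerts a force of size $O(\varepsilon/\lambda)$, since $l\ge2$. Hence the three positions and velocities differ by $O(\varepsilon/\lambda)$ for $|t|\le3$. Note that $\lambda$ is large when $\varepsilon\lambda$ is. All velocities are $\omega+O(\varepsilon)$, so the rays have the following properties.

* For $t_0\le t\le t_0+3R$, they remain in $B(p_0,4R)$, and $v=\dot x/\varepsilon$ satisfies $v_0/2\le|v|\le2v_1$.
* For $t_0+R\le t\le3$, they lie outside $B(p_0,R/3)$.
* If $x_1$ is the axial coordinate of the ray of $f_0$ at time $t_0+2R$, then the rays of $f_\pm$ reach $x=x_1$ at times $t_\pm=t_0+2R+O(1/\lambda)$.

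Introduce the state $Z=(p,P,v,s,t)\in\mathbb R^8$, where $P=dp'/dt$ and $s$ is the path length. Put $\vartheta=\lambda x$ for $f_+$, and $\vartheta=\lambda x+\pi$ for $f_-$. In both cases $\dot\vartheta=\varepsilon\lambda v$, and

$$\begin{aligned}\dot p&=(\varepsilon v,P),\\ \dot P&=\varepsilon\nabla_{p'}f_0+\varepsilon\lambda^{-l}\nabla_{p'}a\,\cos\vartheta,\\ \dot v&=\partial_xf_0+\lambda^{-l}\partial_xa\,\cos\vartheta-\lambda^{1-l}a\sin\vartheta,\\ \dot s&=1+2\varepsilon f_0+2\varepsilon\lambda^{-l}a\cos\vartheta,\qquad\dot t=1.\end{aligned}$$

Call the right side $F(Z,\vartheta)$. Choose a fixed cutoff $\chi(p,P,v)$ equal to 1 on

$$\{|p-p_0|\le4R,\ \ |P|\le2,\ \ v_0/2\le|v|\le2v_1\},$$

and compactly supported in $\{|p-p_0|<5R,\ v\ne0\}$. Set

$$G=\chi F/v,\qquad\mu=(\varepsilon\lambda)^{-1},\qquad\mathcal O=\{Z:|p-p_0|>R/4\}.$$

Every derivative of $G$ is bounded independently of $\varepsilon,\lambda,l$, and $G$ does not depend on $\vartheta$ in $\mathcal O$.

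Use $\tau=\lambda(x-x(t_0))$ as the independent variable. The two rays then solve the equation of Lemma 3.1, with the same initial state and with phases differing by $\pi$. They reach $x=x_1$ at a common value $\tau_1$, where $|\tau_1|\le2Rv_1/\mu$. There they have distance at least $R/12$ from the complement of $\mathcal O$. Consequently

$$|Z_+(t_+)-Z_-(t_-)|\le\eta:=C_1q^m.$$

For fixed $m$ we take $\rho=1$, which gives $\eta\le C\mu^m$.

In the Gevrey case, choose $\chi$ of the same class. Then $G$ has uniform Gevrey bounds. With $\rho=cm^{1-\gamma}$ and $c$ small,

$$|G|_{\rho,m+2}\le C\sum_\beta\big(C\rho\,(m+2)^{\gamma-1}\big)^{|\beta|}\le K,$$

independently of $m$. Now $q=Cm^\gamma\mu$. Taking the largest $m$ for which $q\le\frac12$ gives $\eta\le C\exp(-c\mu^{-1/\gamma})$.

After the times $t_\pm$, which differ by at most $\eta$, both rays obey the equations of $f_0$. At equal times $t\in[\frac32,3]$, their positions $p_\pm$ and path lengths $s_\pm$ therefore differ by $O(\eta)$. When $p_+$ is on the detector plane, the path length functions $S_\pm$ of the two media satisfy

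$$|S_+(p_+)-S_-(p_+)|\le|s_+-s_-|+C|p_+-p_-|\le C\eta.$$

Every point of that plane arises in this way. Division by $\varepsilon$ proves (3.5) and (3.6). ∎

We can now establish the resolution law.

**Theorem 3.1** Let $k\ge2$, $\gamma>1$, $0<\varepsilon\le\varepsilon_0(k)$, and $0<\delta\le\frac12$. Then (1.3) holds. It also holds if $\mathcal A_k$ is replaced by $\mathcal S_k$ in the definition of $E_k$.

*Proof.* The upper bound is Theorem 2.1. For the lower bound it suffices to construct axisymmetric pairs.

First suppose $\delta\le\varepsilon$. Use the medium (3.1), which is linear on $B(0,5R)$, and a Gevrey function $a$. By (3.2), Proposition 3.1 applies with constants independent of $\varepsilon$. Take

$$l=k,\qquad\lambda=C_2\,\varepsilon^{-1}\log^\gamma(1/\delta).$$

For large $C_2$, the bound (3.6) is at most $\delta/2$. The data are supported in the unit disc, so their $L^2$ difference is at most $\delta$. On the other hand,

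$$\|f_+-f_-\|=2\lambda^{-k}\|a\cos\lambda x\|\ge c\big(\varepsilon/\log^\gamma(1/\delta)\big)^k.\tag{3.7}$$

Next suppose $\delta\ge\varepsilon^{2k+1}$, so that $\Lambda=\delta^{-2/(2k+1)}$ lies in $[1,\varepsilon^{-2}]$. Let $b\neq0$ be a smooth axisymmetric function supported in the unit ball, away from the axis. We compare 0 with

$$f=c'\Lambda^{-k}b\cos\Lambda r,$$

where $c'$ is small. With $e_r=p'/r$,

$$b\cos\Lambda r=\Lambda^{-1}\operatorname{div}_{p'}(be_r\sin\Lambda r)-\Lambda^{-1}\operatorname{div}_{p'}(be_r)\sin\Lambda r.$$

The first term is $O(1)$ in $L^2$ and $O(\Lambda^{-1})$ in $L^2_x\dot H^{-1}_{p'}$. It is therefore $O(\Lambda^{-1/2})$ in $L^2_x\dot H^{-1/2}_{p'}$, whose norm is a multiple of $\|\Phi_0\cdot\|$. The second term has line integrals of size $O(\Lambda^{-1})$. Thus (2.3) and $k\ge2$ give

$$\|\Phi_\varepsilon f\|\le Cc'\big(\Lambda^{-k-1/2}+\varepsilon\Lambda^{2-2k}\big)\le\delta,$$

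while

$$\|f\|\ge c\,\delta^{2k/(2k+1)}.\tag{3.8}$$

For $\varepsilon^{2k+1}\le\delta\le\varepsilon$, both (3.7) and (3.8) are available. For $\delta>\varepsilon$, the first term in the lower bound of (1.3) dominates the second, up to a constant. For $\delta<\varepsilon^{2k+1}$ the second dominates, because $\delta^{2k/(2k+1)}\le\varepsilon^k\delta^{k/(2k+1)}$. ∎

The instability is not peculiar to the medium (3.1), and it can be recognized from the interferogram. Say that a set of views is *Hölder stable at $f_0$* if there are $\nu,C>0$ and an integer $j$ such that

$$\|f_1-f_2\|\le C\sup|\Phi_\varepsilon f_1-\Phi_\varepsilon f_2|^\nu$$

for all $f_1,f_2\in\mathcal A_k$ in some $C^j$ neighborhood of $f_0$. The supremum is over the given views. We allow $j$ to be arbitrarily large and $\nu$ to be arbitrarily small.

**Theorem 3.2** Let $k\ge2$, and fix $0<\varepsilon\le\varepsilon_0(k)$.

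(a) Suppose $2f_0\in\mathcal A_k$, and suppose its fringe shift does not vanish identically on the center line $y=0$. Then the perpendicular view is not Hölder stable at $f_0$. The condition on the fringe shift holds whenever $f_0$ is nonzero and does not change sign.

(b) For any finite set of directions, there is an $f_0\in\mathcal A_k$ at which that set of views is not Hölder stable.

*Proof.* Suppose that at some point $p_0$ of the axis, with $|p_0|<1$, we have $\partial_xS_\omega(p_0)\ne0$ for each of the finitely many views. By continuity, Proposition 3.1 applies on a small ball about $p_0$. Choose $l>\max(j,k)$. As $\lambda\to\infty$, the axisymmetric media $f_\pm$ tend to $f_0$ in $C^j$, and $\|f_+-f_-\|\ge c\lambda^{-l}$. Their data differ by $O(\lambda^{-m})$ for every $m$. This rules out Hölder stability, so it remains to find $p_0$.

For (a), take $\omega=(0,0,1)$, and suppose that $\partial_xS_\omega$ vanishes on the whole axis. It does so automatically for $|x|\ge1$. Rays starting in the plane $y=0$ stay in that plane and fill it, and each of them crosses the axis at a right angle. By uniqueness for (1.1), each is symmetric under the reflection $z\mapsto-z$ combined with time reversal. It therefore leaves the medium with $\dot x=0$. Thus $\Phi_\varepsilon f_0(x,0)$ is constant, and hence zero, contrary to hypothesis.

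For the last assertion of (a), apply (2.1) to $f_0$ and 0. By symmetry, $\Psi_\omega$ preserves the plane $y=0$. A nonzero axisymmetric function cannot vanish identically on that plane, so one of the integrals is nonzero.

For (b), use $\tau$ times the medium (3.1), with $\tau>0$ small, and take $p_0=0$. If $\omega_1=0$, then $\partial_xS_\omega(0)>0$ by (3.2), with $\tau\varepsilon$ in place of $\varepsilon$. For the remaining directions, $\partial_xS_\omega(0)=\omega_1+O(\tau\varepsilon)\ne0$. ∎

## 4 Uniqueness and Stability with a Tilted Beam

We now allow the beam to leave the perpendicular plane. For $0<\alpha\le1$, put

$$\tilde\omega(\theta)=(\cos2\theta,-\sin\theta,\cos\theta),\qquad A=\operatorname{diag}(\alpha,1,1),\qquad\omega_\alpha(\theta)=\frac{A\tilde\omega(\theta)}{|A\tilde\omega(\theta)|}.$$

Such saddle curves are familiar as source paths in cone-beam tomography [13]. For data in these directions, define

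$$[g]_\alpha^2=\int_0^{2\pi}\int_{\omega_\alpha(\theta)^\perp}|\eta|\,|\hat g(\theta,\eta)|^2\,d\eta\,d\theta,$$

where the Fourier transform is taken in $Y$. This is the norm of half a derivative on the detector.

For a general medium, the data depend on three variables, as does $f$. For an axisymmetric medium, they amount to the interferograms obtained by tilting one beam through the angles between $-\arctan\alpha$ and $\arctan\alpha$.

We shall use a perturbation argument for normal operators, in the manner of [16] and [4]. To reach tilts of order $\varepsilon$, we need it uniformly on an infinite cylinder.

**Lemma 4.1** Let $\chi(\xi)$, $b(p,\xi)$ and $\psi(p,\xi)$ be real, smooth for $\xi\ne0$, and positively homogeneous in $\xi$ of degrees 0, 0 and 1, respectively. Suppose that all derivatives of $\psi$ and $b-1$ of order at most 9 are bounded by $\kappa$ for $p\in\mathbb R^3$ and $|\xi|=1$. Put

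$$Tu(\xi)=\chi(\xi)\int e^{-i(\xi\cdot p+\psi(p,\xi))}\,b(p,\xi)\,u(p)\,dp.$$

If $\kappa$ is small, then every $u\in C_0^\infty$ supported in $\{r\le1\}$ satisfies

$$\big|\,\|Tu\|^2-\|\chi\hat u\|^2\big|\le C_\chi\,\kappa\,\|u\|^2.$$

*Proof.* Insert a cutoff $\varrho(\xi/N)$ in both squared norms, where $\varrho\in C_0^\infty$ is nonnegative, radially nonincreasing, and equal to 1 near 0. It suffices to prove the estimate uniformly in $N$.

On expanding $|Tu|^2$, we meet the phase $(p-\bar p)\cdot\Xi$, where $p,\bar p$ are the two variables of integration and

$$\Xi=\xi+\int_0^1\nabla_p\psi\big(\bar p+t(p-\bar p),\xi\big)\,dt.$$

For small $\kappa$, the map $\xi\mapsto\Xi$ is a homogeneous diffeomorphism of $\mathbb R^3\setminus\{0\}$. Its inverse differs from the identity by $O(\kappa)$ on the unit sphere, together with eight derivatives in all variables.

Change variables from $\xi$ to $\Xi$. The difference to be estimated becomes

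$$\iiint e^{-i(p-\bar p)\cdot\Xi}\,e_N(p,\bar p,\Xi)\,u(p)\,\overline{u(\bar p)}\,d\Xi\,dp\,d\bar p,$$

where, uniformly in $N$,

$$|\partial_{p,\bar p}^\beta\,\partial_\Xi^{\beta'}e_N|\le C\kappa\,|\Xi|^{-|\beta'|},\qquad|\beta|+|\beta'|\le7.$$

Write $u=\sum_ju_j$, where $u_j$ is the restriction of $u$ to $j\le x<j+1$.

If $|j-j'|\le2$, multiply $e_N$ by a cutoff in $(p,\bar p)$, and expand it in a Fourier series on a box of fixed size in $\mathbb R^6$. Because of the seven derivatives, the suprema in $\Xi$ of the coefficients have sum at most $C\kappa$. Plancherel's formula bounds the contribution of this pair by $C\kappa\|u_j\|\|u_{j'}\|$.

If $|j-j'|>2$, decompose the $\Xi$ integral dyadically, and integrate by parts four times where $|\Xi||p-\bar p|\ge1$. This bounds the kernel by $C\kappa|p-\bar p|^{-3}$. The supports have bounded volume, so the contribution is at most $C\kappa|j-j'|^{-3}\|u_j\|\|u_{j'}\|$.

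Summing over $j$ and $j'$ proves the lemma. ∎

**Theorem 4.1** Let $k\ge12$ and $0<\varepsilon\le\varepsilon_0(k)$. There are constants $C_0>c_0>0$ with the following properties.

(a) If $C_0\varepsilon\le\alpha\le1$, then the views $\omega_\alpha(\theta)$ determine $f\in\mathcal S_k$ uniquely. Moreover,

$$\|f_1-f_2\|\le C\,[\Phi_\varepsilon f_1-\Phi_\varepsilon f_2]_\alpha\qquad\text{for all }f_1,f_2\in\mathcal S_k,\tag{4.1}$$

with $C$ independent of $\varepsilon$ and $\alpha$.

(b) If $\alpha\le c_0\varepsilon$, then for each $\gamma>1$ and $0<\delta\le\varepsilon$ there are $f_\pm\in\mathcal A_k$ satisfying (3.7) whose fringe shifts differ by at most $\delta$ for every direction with $|\omega_1|\le\alpha$. In particular, (4.1) fails even if its right side is raised to an arbitrary positive power.

*Proof.* (a) Let $h=f_1-f_2$, and let $g$ be the difference of the data. By (2.1) and a change of variables, for $\omega=\omega_\alpha(\theta)$ and $\eta\perp\omega$,

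$$\hat g(\theta,\eta)=\int e^{-i\eta\cdot\Psi_\omega^{-1}(p)}J_\omega(p)\,h(p)\,dp,\qquad J_\omega=W_\omega\,|\det D\Psi_\omega^{-1}|.$$

Multiply $\Psi_\omega^{-1}-\mathrm{id}$ and $J_\omega-1$ by a fixed cutoff which equals 1 on the unit ball and is supported in $|p|<\frac32$. This leaves the formula unchanged and defines both functions on all of $\mathbb R^3$.

We now stretch the axial variable. Put

$$u(p)=h(Ap),\qquad Q_\theta(p)=A^{-1}(\Psi_\omega^{-1}-\mathrm{id})(Ap),\qquad b_\theta(p)=J_\omega(Ap).$$

The function $u$ is supported in $\{r\le1\}$, and $\|u\|^2=\alpha^{-1}\|h\|^2$. By (2.2), $Q$ and $b-1$ are $O(\varepsilon/\alpha)$ in $C^9$, jointly in $p$ and $\theta$. For $\xi\perp\tilde\omega(\theta)$ we have $A^{-1}\xi\perp\omega$, and

$$\hat g(\theta,A^{-1}\xi)=\alpha\int e^{-i\xi\cdot(p+Q_\theta(p))}\,b_\theta(p)\,u(p)\,dp.\tag{4.2}$$

For each $\xi\ne0$, the function $\theta\mapsto\xi\cdot\tilde\omega(\theta)$ has a simple zero. Indeed, it is a nonzero trigonometric polynomial with mean zero, so it has at least two zeros of odd order. Its degree is at most two, so it has at most four zeros counted with multiplicity.

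By the implicit function theorem and compactness, we can cover $\mathbb R^3\setminus\{0\}$ by finitely many open cones, each carrying a smooth simple zero $\theta_j(\xi)$ of degree 0. Choose a subordinate smooth partition $\sum_j\chi_j^2=1$ of degree 0. These choices do not depend on $\alpha$ or $\varepsilon$.

By (4.2),

$$\chi_j(\xi)\,\hat g\big(\theta_j(\xi),A^{-1}\xi\big)=\alpha\,T_ju(\xi),$$

where $T_j$ is as in Lemma 4.1, with $\kappa\le C\varepsilon/\alpha$. Here $\xi\cdot Q_{\theta_j(\xi)}$ and $b_{\theta_j(\xi)}-1$ are extended to all $\xi$ by a conic cutoff equal to 1 on the support of $\chi_j$. If $C_0$ is large, the lemma gives

$$\sum_j\int\chi_j^2\,\big|\hat g(\theta_j(\xi),A^{-1}\xi)\big|^2\,d\xi\ge c\alpha^2\|u\|^2=c\alpha\|h\|^2.\tag{4.3}$$

Implicit differentiation shows that $|\nabla\theta_j|^{-1}=|\xi\cdot\tilde\omega'|/|\tilde\omega|\le C|\xi|$. By the coarea formula, the left side of (4.3) is at most

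$$C\int_0^{2\pi}\int_{\tilde\omega(\theta)^\perp}|\xi|\,|\hat g(\theta,A^{-1}\xi)|^2\,d\xi\,d\theta.$$

Substitute $\xi=A\eta$. Then $|\xi|\le|\eta|$, and $A$ multiplies area on $\omega^\perp$ by $\alpha|A^{-1}\omega|\le\sqrt2\,\alpha$. The last expression is therefore at most $C\alpha[g]_\alpha^2$. Together with (4.3), this proves (4.1).

(b) Take $c_0$ as in Section 3.1. The pair used for (3.7) has the stated property, because (3.2) holds for all $|\omega_1|\le c_0\varepsilon$. By (2.3), the data are uniformly bounded in $C^1$, so interpolation gives

$$[\Phi_\varepsilon f_+-\Phi_\varepsilon f_-]_\alpha\le C\delta^{1/2}.$$

Letting $\delta\to0$ in (3.7) proves the last assertion. ∎

We remark that, for $\alpha=1$, part (a) uses no property of the smooth curve $\tilde\omega$ except the existence of simple zeros. Its conclusion therefore holds, for $k\ge12$ and sufficiently small $\varepsilon$, for any fixed smooth closed curve of directions which crosses every great circle transversally.

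## 5 Concluding Remarks

For smooth, weakly refracting flows, the Abel model predicts the correct degree of ill-posedness down to an axial scale comparable, up to logarithms, to the displacement of the rays. A refraction correction reaches that scale. Below it the problem is severely ill-posed. The media in our lower bounds have uniformly bounded values and total variation, so the compactness supplied by a penalty such as that of [3] cannot restore a Hölder rate. A continuous tilt of the same order as the deflection angle does restore stability.

Several questions remain. Theorem 2.1 shows that two members of $\mathcal A_k$ with the same interferogram differ by $O(\varepsilon^k)$, but we have not decided whether they must coincide. Nor have we determined the exact logarithmic factor in (1.3). Finally, our analysis excludes shocks, caustics and diffraction. A corresponding resolution law for densities with jumps would require a forward model which accounts for these effects.

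## References

[1] Castella, F., P. Chartier, F. Méhats, and A. Murua. "Stroboscopic Averaging for the Nonlinear Schrödinger Equation," *Found. Comput. Math.,* **15** (2015), pp. 519-559.

[2] Cha, S., and C. M. Vest. "Tomographic Reconstruction of Strongly Refracting Fields and Its Application to Interferometric Measurement of Boundary Layers," *Applied Optics,* **20** (1981), pp. 2787-2794.

[3] Fitzpatrick, B. G., and S. L. Keeling. "On Approximation in Total Variation Penalization for Image Reconstruction and Inverse Problems," *Numer. Funct. Anal. Optim.,* **18** (1997), pp. 941-958.

[4] Frigyik, B., P. Stefanov, and G. Uhlmann. "The X-Ray Transform for a Generic Family of Curves and Weights," *J. Geom. Anal.,* **18** (2008), pp. 89-108.

[5] Golse, F., P.-L. Lions, B. Perthame, and R. Sentis. "Regularity of the Moments of the Solution of a Transport Equation," *J. Funct. Anal.,* **76** (1988), pp. 110-125.

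[6] Klibanov, M. V. "Travel Time Tomography with Formally Determined Incomplete Data in 3D," *Inverse Probl. Imaging,* **13** (2019), pp. 1367-1393.

[7] Koch, H., A. Rüland, and M. Salo. "On Instability Mechanisms for Inverse Problems," *Ars Inveniendi Analytica* (2021), Paper No. 7.

[8] Mandache, N. "Exponential Instability in an Inverse Problem for the Schrödinger Equation," *Inverse Problems,* **17** (2001), pp. 1435-1444.

[9] Mukhometov, R. G. "The Reconstruction Problem of a Two-Dimensional Riemannian Metric, and Integral Geometry," *Dokl. Akad. Nauk SSSR,* **232** (1977), pp. 32-35.

[10] Mukhometov, R. G., and V. G. Romanov. "On the Problem of Finding an Isotropic Riemannian Metric in an n-Dimensional Space," *Dokl. Akad. Nauk SSSR,* **243** (1978), pp. 41-44.

[11] Neishtadt, A. I. "The Separation of Motions in Systems with Rapidly Rotating Phase," *J. Appl. Math. Mech.,* **48** (1984), pp. 133-139.

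[12] Orlov, S. S. "Theory of Three-Dimensional Reconstruction. I. Conditions for a Complete Set of Projections," *Sov. Phys. Crystallogr.,* **20** (1975), pp. 312-314.

[13] Pack, J. D., F. Noo, and H. Kudo. "Investigation of Saddle Trajectories for Cardiac CT Imaging in Cone-Beam Geometry," *Phys. Med. Biol.,* **49** (2004), pp. 2317-2336.

[14] Quinto, E. T. "Singularities of the X-Ray Transform and Limited Data Tomography in $\mathbb R^2$ and $\mathbb R^3$," *SIAM J. Math. Anal.,* **24** (1993), pp. 1215-1225.

[15] Ramis, J.-P., and R. Schäfke. "Gevrey Separation of Fast and Slow Variables," *Nonlinearity,* **9** (1996), pp. 353-384.

[16] Stefanov, P., and G. Uhlmann. "Rigidity for Metrics with the Same Lengths of Geodesics," *Math. Res. Lett.,* **5** (1998), pp. 83-96.

[17] Stefanov, P., and G. Uhlmann. "Linearizing Non-Linear Inverse Problems and an Application to Inverse Backscattering," *J. Funct. Anal.,* **256** (2009), pp. 2842-2866.

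[18] Stefanov, P., G. Uhlmann, and A. Vasy. "Boundary Rigidity with Partial Data," *J. Amer. Math. Soc.,* **29** (2016), pp. 299-332.

[19] Vertu, S., J.-J. Delaunay, I. Yamada, and O. Haeberlé. "Diffraction Microtomography with Sample Rotation: Influence of a Missing Apple Core in the Recorded Frequency Space," *Cent. Eur. J. Phys.,* **7** (2009), pp. 22-31.

[20] Vest, C. M. "Interferometry of Strongly Refracting Axisymmetric Phase Objects," *Applied Optics,* **14** (1975), pp. 1601-1606.

[21] Zhang, L., and H. Schaeffer. "Stability and Error Estimates of BV Solutions to the Abel Inverse Problem," arXiv:1806.09451 (2018).

[22] Zhao, B., A. Levis, L. Connor, P. P. Srinivasan, and K. L. Bouman. "Single View Refractive Index Tomography with Neural Fields," arXiv:2309.04437 (2023).
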